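\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\title{Pairwise kidney exchange with transplant quality:\\ strategy-proofness versus decentralization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hospital or country in a joint kidney exchange program can hide patient-donor pairs and later match them with each other, or with its pairs that the program left unmatched. If exchanges are pairwise and players only count transplants, a known strategy-proof mechanism achieves half of the optimum. We show that no constant guarantee survives once players value transplant quality. Fix $\rho>1$ and a number $n\ge2$ of players, let qualities be arbitrary numbers in $[1,\rho]$, and let each player's pairs come from a known set of $m$ identifiers. The best worst-case fraction of the optimum attainable by a randomized strategy-proof mechanism is then $\Theta(1/m^2)$, the order obtained by guessing one exchange before reading the reports. We then give a decentralized game that avoids this loss under the same opportunities for hiding. Players submit ranked lists of pairs, report no qualities, and arrange their own internal exchanges. For any number of players and any positive qualities, every profile of undominated strategies yields in expectation at least $1/4$ of the maximum number of transplants. For qualities in $[1,\rho]$, it yields at least $1/(4\rho)$ of the optimal welfare.
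\end{abstract}

\paragraph{Kidney exchange programs (KEPs)}
Two patients whose willing donors are incompatible with them can both be transplanted if each is compatible with the other's donor. A pool of patient-donor pairs is therefore a graph, and a plan of pairwise exchanges is a matching~\cite{RSU}. Compatible grafts are not equally good, and their quality can be estimated before surgery~\cite{Massie}. The graph is thus naturally weighted.

\paragraph{Multi-agent programs}
When hospitals or countries merge their pools, each still acts for its own patients and may keep some pairs out of the joint program. Most of the theory of such programs assumes that a player counts her transplanted patients. This paper asks what can be guaranteed when she also cares about the grafts they receive. All exchanges are pairwise throughout.

\paragraph{Centralized multi-agent KEPs}
A mechanism is strategy-proof (SP) if no player ever gains by hiding pairs. An example of Roth, S\"onmez and \"Unver shows that an SP mechanism cannot always return a maximum matching; see~\cite{SU}. Without weights, the loss is only a constant factor. The Mix-and-Match mechanism of Ashlagi, Fischer, Kash and Procaccia~\cite{AFKP} guarantees $1/2$ of the optimum. For two players, Caragiannis, Filos-Ratsikas and Procaccia~\cite{CFP} obtain $2/3$ and an upper bound of $4/5$. Stronger results hold in random models~\cite{AR,TP,Blum}. The extension to weights was proposed as future work in~\cite{AFKP}, and to our knowledge it has remained open whether a constant guarantee exists there.

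Recently, Cembrano, Klimm, Knaack and Merino~\cite{CKKM} obtained a constant SP guarantee for weighted matchings in a different model, where each edge has a single owner and a hidden edge is worthless. In a KEP, an exchange can serve two players, and hidden pairs can still be used.

\paragraph{Decentralized multi-agent KEPs}
Carvalho, Lodi, Pedroso and Viana~\cite{CLPV} let the players choose their internal exchanges and leave only the international ones to an independent agent (IA). They show that the unweighted two-player game has a socially optimal equilibrium. Carvalho and Lodi~\cite{CL} consider any number of players and argue that decentralization can overcome the limits of SP mechanisms. They also introduce a game with quality weights, W-KEG. In that game a player can gain by hiding pairs or by misreporting weights, and best responses are NP-hard to compute. Their evidence that welfare nevertheless stays high is experimental and assumes complete information. They leave theoretical guarantees open.

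\paragraph{Cooperative multi-agent KEPs}
A separate literature studies how to share transplants so that no coalition wants to leave~\cite{BBKPP,CKM}. It takes the pools as known, whereas here they are private.

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
Qualities & Incentive requirement & Guarantee & Upper bound & Source\\ \hline
equal & SP & $1/2$ & $4/5$ & \cite{AFKP,CFP}\\
equal & SP, two players & $2/3$ & $4/5$ & \cite{CFP}\\ \hline
in $[1,\rho]$ & SP, fixed $n\ge 2$ and $\rho>1$ & $\Omega(1/m^2)$ & $O(1/m^2)$ & Theorem~\ref{thm:tight}\\
positive & undominated strategies & $1/4$ & & Theorem~\ref{thm:game}
\end{tabular}
\caption{Worst-case fraction of the maximum number of transplants, with randomization allowed. There are $n$ players, each with $m$ identifiers for her pairs.}
\label{tab}
\end{table}

\paragraph{Our contribution and paper structure}
Table~\ref{tab} summarizes the results. Section~\ref{sec:sp} settles the order of the best SP guarantee in the model of~\cite{AFKP} with edge weights. For qualities in any fixed interval $[1,\rho]$ with $\rho>1$, it is $\Theta(1/m^2)$, already for two players. Moreover, an SP mechanism that ignores identifiers and accepts pools of every size must refuse an international exchange even when its two pairs are the only ones in the program.

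The proof builds a bilateral trade problem inside the compatibility graph. Its accounting of incentive constraints follows ideas of Myerson and Satterthwaite~\cite{MS} and of Hagerty and Rogerson~\cite{HR}. Their theorems do not apply directly, because here there is no money, a player can misreport only by deleting vertices, and the mechanism can obstruct a deviation by imposing internal exchanges. Our construction deals with these obstacles and encodes $\Theta(m^2)$ prices with $O(m)$ pairs.

Section~\ref{sec:game} shows that the loss is due to strategy-proofness and not to private information. We define a decentralized game with a constant guarantee whenever the players avoid dominated strategies. They need no knowledge of each other's pools and no common prior. They also report no weights, so they need not agree on how quality is measured. This gives a precise form to the thesis of~\cite{CL}: with quality information, a decentralized game outperforms every SP mechanism in the worst case by an unbounded factor. Undominated strategies are an established solution concept in mechanism design~\cite{Borgers,Jackson,BLP,Yamashita}. Our game borrows the random bipartition of players from~\cite{AFKP} and the ranking rule from Karp, Vazirani and Vazirani~\cite{KVV}.

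Section~\ref{sec:concl} discusses the scope of the results and some open questions. The main impossibility proof is in the appendix.

\section{Strategy-proof mechanisms with transplant quality}\label{sec:sp}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of players. Player $p$ has a \emph{pool} $G^p=(V^p,E^p)$, whose vertices are her patient-donor pairs and whose edges are her internal exchanges. An \emph{instance} $G=(V,E)$ consists of the pools and a set $E^I$ of international edges, which join different pools.

Each edge $(u,v)$ carries two positive \emph{qualities}: $q_{uv}$ for the patient of $u$, and $q_{vu}$ for the patient of $v$. The instance is \emph{symmetric} if $q_{uv}=q_{vu}$ on all edges. The weight $w^p_e$ of edge $e$ for player $p$ is the total quality that $e$ gives to her patients. If qualities lie in $[1,\rho]$, an internal edge has weight in $[2,2\rho]$, and an international edge has weight in $[1,\rho]$ for each of its two players.

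For a matching $M$, let $V(M)$ be the set of matched vertices and let $u_p(M)=\sum_{e\in M}w_e^p$. The \emph{social welfare} is $\sum_p u_p(M)$. For $S\subseteq V^p$, let $\opt_p(S)$ be the maximum weight of a matching in $G^p[S]$.

A \emph{mechanism} $f$ maps each instance to a lottery over its matchings. The selected exchanges, internal ones included, are binding. As in~\cite{AFKP}, a player may hide a set $H$ of her pairs and, after the mechanism has run, match internally any of her pairs that are still free. Thus $f$ is \emph{strategy-proof} if
\begin{equation}\label{eq:sp}
\E_{M\sim f(G)}\big[u_p(M)\big]\ \ge\ \E_{M\sim f(G-H)}\big[u_p(M)+\opt_p(V^p\setminus V(M))\big]
\end{equation}
for all instances $G$, players $p$ and sets $H\subseteq V^p$.\footnote{Allowing a truthful player to add internal exchanges as well changes nothing. The mechanism can add them for her, which preserves truthful utilities and makes no deviation more profitable.} Taking $H=V^p$ gives \emph{individual rationality}: a truthful player expects at least $\opt_p(V^p)$. The mechanism sees the true edges and qualities among the reported pairs, which only makes an impossibility result stronger.

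Let $\mathcal I(m,\rho)$ be the class of instances with qualities in $[1,\rho]$ in which each $V^p$ is a subset of a fixed set of $m$ identifiers. A mechanism for this class may depend on $m$, on $\rho$ and on the identifiers. Its \emph{transplant guarantee} is the worst-case ratio of its expected number of matched vertices to the maximum possible number. Its \emph{welfare guarantee} is the corresponding ratio for social welfare. For $\rho>1$ we write
\[
\lambda=\lceil \rho/(\rho-1)\rceil .
\]

\subsection{The optimal guarantee}

Weights create a simple kind of manipulation. A player can exaggerate the cost of giving up a pair, and lose nothing by doing so.

\begin{example}\label{ex}
A player owns the path $a,z,s,t$, whose edges have weights $4,4,3$. Alone, she obtains $7$. If $a$ is matched abroad, her best internal matching is $(z,s)$, so giving up $a$ costs her $3$. If she hides $s$ and $t$, the apparent cost is $4$. After the mechanism has run, she adds $(s,t)$ if it selected $(a,z)$, and she adds $(z,s)$ if it matched $a$ abroad. In both cases her internal matching is optimal.
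\end{example}

An SP mechanism must compensate both sides of an exchange for not exaggerating. It can do so only by performing international exchanges more often. These compensations accumulate along a chain of nested pools, and since probabilities cannot exceed one, the probability at the start of the chain must be very small.

\begin{theorem}\label{thm:main}
Let $\rho>1$, and let $k\ge3$, $r\ge1$ and $m\ge r(8k+2\lambda)$ be integers. For every SP mechanism on $\mathcal I(m,\rho)$, there is a symmetric instance that consists only of $r$ disjoint international edges of equal weight between players $1$ and $2$, and in which the mechanism selects in expectation at most
\[
\frac{576}{(k+1)^2}\, r
\]
edges. This holds even if \eqref{eq:sp} is required only on symmetric instances.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

In this instance the exchanges do not compete with each other, and each of them benefits both players. Since $r$ is arbitrary, the failure is not confined to instances with a small optimum. In particular, an SP mechanism for pools of all sizes cannot always achieve a positive constant fraction of the optimum minus a constant.

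The quadratic rate is the right one. Consider the following \emph{blind mechanism}. It draws a set $\{u,v\}$ of two of the $nm$ identifiers uniformly at random. It selects $e=(u,v)$ if $e$ is a reported international edge and both owners pass a test. The owner $p$ of $u$ passes if her reported pool satisfies $w_e^p+\opt_p(V^p\setminus\{u\})\ge\opt_p(V^p)$, and likewise for $v$. The mechanism then adds maximum-weight internal matchings on the remaining reported pairs.

\begin{lemma}\label{lem:blind}
The blind mechanism is SP on $\mathcal I(m,\rho)$. Its transplant guarantee is at least $2/(nm)^2$, and its welfare guarantee is at least $2/(\rho(nm)^2)$.
\end{lemma}
\begin{proof}
Fix the draw and the reports of the opponents of $p$. If no pair of $p$ is matched abroad, her final utility is at most $\opt_p(V^p)$. If her pair $u$ is matched through $e$, it is at most $w_e^p+\opt_p(V^p\setminus\{u\})$. The second case requires that $e$ exists and that the other owner passes the test, and $p$ influences neither condition. A truthful report gives her the best of the available bounds. Hence the mechanism is SP.

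If the instance has an internal edge, the output is never empty, so at least $2$ of at most $nm$ vertices are matched. Otherwise all tests are passed, and each edge is selected with probability $1/\binom{nm}{2}$. This proves the transplant guarantee. Passing to welfare loses at most a factor $\rho$.
\end{proof}

\begin{theorem}\label{thm:tight}
For fixed $n\ge2$ and $\rho>1$, the best transplant guarantee and the best welfare guarantee of an SP mechanism on $\mathcal I(m,\rho)$ are both $\Theta(1/m^2)$.
\end{theorem}
\begin{proof}
For large $m$, apply Theorem~\ref{thm:main} with $r=1$ and $k=\lfloor(m-2\lambda)/8\rfloor$. Lemma~\ref{lem:blind} gives the matching lower bound.
\end{proof}

\subsection{Market design: pools of unknown size}

The blind mechanism needs the set of identifiers in advance. Mix-and-Match needs no bound on the pool sizes, and one would like a rule that accepts any pool and gives no role to the names of the pairs. Call a mechanism \emph{anonymous} if renaming the pairs within each pool renames its output lottery accordingly. It may still treat different players differently.

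\begin{theorem}\label{thm:anon}
Let $\rho>1$, and let $f$ be an anonymous SP mechanism for all finite instances with qualities in $[1,\rho]$. On every instance that consists only of disjoint international edges between two players, $f$ returns the empty matching with probability one.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Decentralization: what changes? The R-KEG case}\label{sec:game}

We now stop asking the players to reveal their whole pools. The physical assumptions stay the same: pools are private, the exchanges selected centrally are binding, and a player can afterwards match internally any pairs that remain. The \emph{ranked kidney exchange game}, R-KEG, has three steps.

\begin{enumerate}
\item Simultaneously, each player $p$ submits an ordered list $L^p$ of some of her pairs. Her other pairs are \emph{withheld}.
\item The IA assigns each player to the left or to the right by an independent fair coin. On each side, it concatenates the lists in the order of the players' indices. It scans the left sequence and matches each pair to the first compatible unmatched pair of the right sequence, if there is one.
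\item Each player performs a maximum-weight internal matching on all her pairs that the IA did not match, breaking ties in any way.
\end{enumerate}

The IA uses only the compatibilities among listed pairs. Unlike in W-KEG, internal exchanges come last. At that point they affect no other player, so we identify a strategy with a list.

Fix the pool $G^p$ and its weights. An \emph{environment} for $p$ specifies the other pools, the international edges, their qualities and the opponents' lists. Qualities may range over $[1,\rho]$ or over all positive numbers; the arguments are the same. A list is \emph{dominated} if another list gives $p$ at least the same expected utility in every environment, and more in some environment.

We do not predict which list a player will choose. We only show that an undominated list cannot withhold too much. Call a list with withheld set $H$ \emph{justified} if there is an injective map $\varphi:H\to V^p$ such that $(u,\varphi(u))\in E^p$ for every $u\in H$.

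\begin{theorem}\label{thm:game}
In R-KEG, for any number $n\ge2$ of players and any positive qualities, the following statements hold.
\begin{enumerate}
\item[(i)] Every undominated list is justified. From her own pool alone, a player can extend any list in polynomial time to a justified list that is at least as good in every environment.
\item[(ii)] In every instance and for every profile of justified lists, the expected number of transplants is at least $1/4$ of the maximum. If qualities lie in $[1,\rho]$, the expected social welfare is at least $1/(4\rho)$ of the optimum.
\item[(iii)] Let the instance be drawn from any distribution with finite support, and let each player observe a function of the instance that determines her own weighted pool. Then there is a mixed Bayes--Nash equilibrium that uses only justified lists. It satisfies (ii) in every instance of the support.
\end{enumerate}
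\end{theorem}

Part (iii) covers correlated pools as well as complete information. The proof of the theorem rests on two lemmas. The first uses the symmetry of the ranking rule observed in~\cite{KVV}.

\begin{lemma}\label{lem:append}
Fix the environment and the coins. If a player appends a pair to the end of her list, the result of Step~2 is unchanged for all her other pairs.
\end{lemma}
\begin{proof}
Consider matchings between the left and right sequences. Say that an edge \emph{blocks} such a matching if each of its endpoints is either unmatched or matched to a vertex that comes later than the other endpoint. No edge blocks the IA's matching.

Conversely, suppose that $M$ has no blocking edge and agrees with the IA's matching on all left vertices before $v$. If these vertices have taken all right neighbors of $v$, then $v$ is unmatched in both matchings. Otherwise, let $v'$ be the first right neighbor of $v$ that they have not taken. The edge $(v,v')$ belongs to $M$, since it would otherwise block $M$. By induction, $M$ is the IA's matching.

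Blocking is defined symmetrically, so scanning the right sequence gives the same matching. We may therefore assume that the player's side is the one scanned. All her other listed pairs are then processed before the appended pair.
\end{proof}

\begin{lemma}\label{lem:spare}
If a list of player $p$ is not justified, one can find in polynomial time a withheld pair $u$ such that
\[
\opt_p\big(V^p\setminus (X\cup\{u\})\big)=\opt_p(V^p\setminus X)
\]
for every set $X$ of listed pairs.
\end{lemma}
\begin{proof}
Let $\Gamma(S)$ be the set of vertices of $G^p$ with a neighbor in $S$. By Hall's theorem, some set $S$ of withheld pairs has $|\Gamma(S)|<|S|$. Put $I=S\setminus\Gamma(S)$. No vertex of $I$ has a neighbor in $S$. Hence $I$ is independent, $\Gamma(I)\subseteq\Gamma(S)\setminus S$, and
\[
|\Gamma(I)|\le|\Gamma(S)|-|S\cap\Gamma(S)|<|S|-|S\cap\Gamma(S)|=|I| .
\]
Among the maximum-cardinality matchings between $I$ and $\Gamma(I)$, let $R$ have maximum weight. Choose $u\in I$ unmatched by $R$. Both $S$ and $R$ can be found by bipartite matching algorithms.

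Let $X$ be a set of listed pairs, and let $M$ be a maximum-weight matching of $G^p[V^p\setminus X]$. If $M$ does not match $u$, we are done. Otherwise, let $M_I$ consist of the edges of $M$ that meet $I$, and let $P$ be the component of the symmetric difference $M_I\oplus R$ that contains $u$. It is a path that starts at $u$ with an edge of $M$ and alternates between $I$ and $\Gamma(I)$. It cannot end in $\Gamma(I)$, since it would then augment $R$. So it ends at a vertex of $I$ that is unmatched by $M$.

The matching $R\oplus P$ has the same cardinality as $R$. By the choice of $R$, the edges of $P\cap R$ weigh at least as much as those of $P\cap M$. Every vertex of $P$ is withheld or matched by $M$, so $P$ avoids $X$. Therefore $M\oplus P$ is a matching of $G^p[V^p\setminus X]$ that avoids $u$ and weighs at least as much as $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
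(i) Take a list that is not justified, and append the pair $u$ of Lemma~\ref{lem:spare}. For every environment and every outcome of the coins, Lemma~\ref{lem:append} shows that the player's other pairs keep their international partners. By Lemma~\ref{lem:spare}, her utility from Step~3 is also unchanged. So she never loses, and she strictly gains whenever the IA matches $u$. This happens with probability $1/2$ in an environment whose only international edge joins $u$ to a listed pair of an opponent. The original list is thus dominated. Repeating the step at most $|V^p|$ times produces a justified list.

(ii) Let $\xi_v$ be the probability that $v$ is matched at the end of the game. Let $H$ be the set of all withheld pairs, and combine the players' maps into one injection $\varphi:H\to V$. Weights are positive, so Step~3 leaves no internal edge with two unmatched endpoints. Hence
\begin{equation}\label{eq:int}
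\xi_u+\xi_v\ge1\qquad\text{for every internal edge }(u,v).
\end{equation}
The endpoints of an international edge between listed pairs are on opposite sides with probability $1/2$, and the IA then matches at least one of them. Such an edge therefore has $\xi_u+\xi_v\ge1/2$.

Define $\eta_v=1$ for $v\in H$, and $\eta_v=\min\{1,2\xi_v\}$ otherwise. Every edge of $G$ has $\eta_u+\eta_v\ge1$. So the number $\mu$ of edges in a maximum matching is at most $\sum_v\eta_v$. For $u\in H$, inequality \eqref{eq:int} gives $1-2\xi_u\le2\xi_{\varphi(u)}-1$. Writing $y^+=\max\{y,0\}$ and using that $\varphi$ is injective, we get
\[
\mu\le\sum_{v\in V}\min\{1,2\xi_v\}+\sum_{u\in H}(1-2\xi_u)^+
\le\sum_{v\in V}\Big(\min\{1,2\xi_v\}+(2\xi_v-1)^+\Big)=2\sum_{v\in V}\xi_v .
\]
The expected number of transplants is thus at least $\mu/2$, while the maximum is $2\mu$. If qualities lie in $[1,\rho]$, the expected welfare is at least $\mu/2$ and the optimum is at most $2\rho\mu$.

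(iii) Restrict every player, for each of her observations, to justified lists. Listing the whole pool is always justified, so this is a finite Bayesian game with nonempty action sets, and it has a mixed equilibrium. By (i), a profitable deviation to an arbitrary list would give a profitable deviation to a justified list. The same profile is therefore an equilibrium of the unrestricted game.
\end{proof}

A welfare loss of order $\rho$ cannot be avoided at equilibrium if participation is voluntary. Let player $1$ own a single edge $(a,a')$ of weight $2$. Join $a$ to the only pair of player $2$ by an edge worth $1$ to player $1$ and $\rho$ to player $2$. The optimal welfare is $1+\rho$. In any complete-information game that lets player $1$ stay out, an equilibrium must give her utility $2$, and then its welfare is $2$.

\section{Conclusions and open questions}\label{sec:concl}

With equal qualities, strategy-proofness costs at most a factor of two in pairwise kidney exchange. With qualities in any interval $[1,\rho]$, $\rho>1$, it costs a factor quadratic in the pool size. A constant guarantee returns if players keep control of their internal exchanges and we assume only that they avoid dominated strategies.

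The impossibility is a worst-case, asymptotic statement, and we have not optimized its constant. It concerns exact strategy-proofness: if Mix-and-Match is run without looking at the weights, hiding can raise a player's utility by a factor of at most $\rho$. Our proof also uses three features whose necessity remains open. The qualities become more finely spaced as $m$ grows. They depend on the exchange, and not only on the donor or only on the patient. Finally, as in~\cite{AFKP}, hidden pairs may be matched with reported pairs that the mechanism left free.

For R-KEG, the guarantee does not cover equilibria in dominated strategies. For instance, two players may each withhold one end of the only edge. We do not know the best constant attainable in undominated strategies, or whether the welfare guarantee can be made independent of $\rho$ on symmetric instances. Longer internal cycles and chains would need a replacement for Lemma~\ref{lem:spare}.

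\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:anon}}\label{app}

Fix $\rho>1$, $k\ge3$ and an SP mechanism $f$. Only players $1$ and $2$ have nonempty pools. Put
\[
K=k^2,\qquad W=2\rho,\qquad \delta=\frac{\min\{\rho-1,\,1\}}{3K}.
\]
We construct one \emph{block}, take $r$ disjoint blocks, and apply \eqref{eq:sp} to induced subgraphs of their union.

\paragraph{The international edges}
A \emph{price system} consists of
\begin{itemize}
\item $K$ distinct international edges $e_0,\dots,e_{K-1}$ between players $1$ and $2$, with qualities in $[1,\rho]$, whose endpoints are called \emph{ports} (different edges may share a port);
\item a number $\alpha_a\in[0,2K\delta]$ for each port $a$, and two numbers $D_1,D_2\ge0$.
\end{itemize}
For each edge $e_\pi=(a,a')$, with $a$ owned by player $1$, we require
\begin{equation}\label{eq:price}
\begin{aligned}
\kappa_1(\pi)&:=W-\alpha_a-w^1_{e_\pi}=D_1+(\pi+\tfrac12)\delta,\\
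\kappa_2(\pi)&:=W-\alpha_{a'}-w^2_{e_\pi}=D_2+(K-\pi-\tfrac12)\delta .
\end{aligned}
\end{equation}
The number $\kappa_p(\pi)$ will be the cost of $e_\pi$ to player $p$. The sum of the two costs does not depend on $\pi$, so $\pi$ acts as a price. Since qualities are at least $1$ and $K\delta\le1$, every port $a$ of player $p$ satisfies
\begin{equation}\label{eq:small}
D_p+K\delta+\alpha_a\le W .
\end{equation}
The two price systems that we need are given at the end of the proof.

\paragraph{The pools}
The vertices of player $p$ in a block are partitioned into the following \emph{base edges}. A base edge of \emph{deficit} $g$ has weight $W-g$.
\begin{center}
\begin{tabular}{llll}
Name & Edge & Range & Deficit\\ \hline
port edge & $(a,\bar a)$ & $a$ a port of $p$ & $\alpha_a$\\
hub edge & $(h,z)$ & & $0$\\
offset edge & $(s_j,t_j)$ & $1-\lambda\le j\le0$ & $D_p/\lambda$\\
fine edge & $(s_j,t_j)$ & $1\le j\le k$ & $\delta$\\
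coarse edge & $(x_i,y_i)$ & $1\le i\le k-1$ & $k\delta$\\
relay edge & $(b_i,c_i)$ & $1\le i\le k-1$ & $0$
\end{tabular}
\end{center}
Her other internal edges all have weight $W$. They are as follows.
\begin{itemize}
\item Each $\bar a$ is joined to $h$.
\item Each $x_i$ is joined to $z$, and also to $y_{i+1}$ if $i<k-1$.
\item Each $s_j$, $1-\lambda\le j\le k$, is joined to $z$, to every $y_i$, and to every $t_{j'}$ with $j'<j$.
\item Each $c_i$ is joined to $y_i$.
\item Each $b_i$ is joined to $z$, to every $s_j$ and $t_j$, and to $x_{i'},y_{i'},b_{i'},c_{i'}$ for all $i'<i$.
\end{itemize}
Every deficit is at most $2(\rho-1)$. For the offset edges this follows from $D_p\le W$ and the choice of $\lambda$. We split each internal weight equally between the two patients, so the internal qualities are symmetric and lie in $[1,\rho]$.

We use three families of induced subgraphs of this pool, which we call \emph{types}. The vertex set of a type is a union of base edges, and it always includes the hub edge and all offset edges.
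\begin{itemize}
\item $F(i,j)$, for $0\le i\le k-1$ and $0\le j\le k$, has all port edges, the first $i$ coarse edges, the first $j$ fine edges, and no relay edge.
\item $F_\pi(i,j)$ is obtained from $F(i,j)$ by keeping, among the port edges, only the one that meets $e_\pi$.
\item $C(i)$, for $1\le i\le k$, is obtained from $F(i-1,k)$ by adding the first $i-1$ relay edges.
\end{itemize}
The \emph{core} of a type $\theta$ is what remains after deleting $h$ and the vertices of the port edges. It consists of $z$ and some base edges, so it has an odd number of vertices. The only edge that leaves the core is $(h,z)$.

The base edges in the core have total deficit $D_p+\ell(\theta)\delta$, where $\ell(\theta)$ is the \emph{level} of $\theta$. The types $F(i,j)$ and $F_\pi(i,j)$ have level $ik+j$, and $C(i)$ has level $ik$. All levels are at most $K$. Let $B(\theta)$ be the total weight of the base edges of $\theta$. The \emph{gain} of a player of type $\theta$ in a block is her utility from that block minus $B(\theta)$.

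\begin{claim}\label{cl:gain}
Let player $p$ have type $\theta$, and put $D=D_p+\ell(\theta)\delta$.
\begin{enumerate}
\item[(a)] Let $M$ be a matching of the block whose international edges are $e_\pi$, $\pi\in\Pi$. Her gain from $M$ is at most
\[
-\sum_{\pi\in\Pi}\kappa_p(\pi)+D\cdot\mathbf 1\big[\Pi\ne\emptyset\text{ and her hub edge is not in }M\big].
\]
In particular, $B(\theta)$ is the maximum weight of an internal matching.
\item[(b)] If $\theta$ is $F(i,j)$ or $F_\pi(i,j)$, she can add internal edges to $\{e_\pi\}$ so that her gain is $D-\kappa_p(\pi)$.
\end{enumerate}
\end{claim}
\begin{proof}
We first show that the base edges form the only perfect matching of the core minus $z$. Consider those vertices of the sequence
\[
x_{k-1},c_{k-1},x_{k-2},c_{k-2},\dots,x_1,c_1,t_k,t_{k-1},\dots,t_{1-\lambda}
\]
that belong to $\theta$. After deleting $z$, the earlier vertices of the sequence and their base partners, each of them has its base partner as its only neighbor. So all base edges are forced.

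Let the core have $2\nu+1$ vertices. Any matching inside it weighs at most $\nu W$. A matching inside it that avoids $z$ weighs at most $\nu W-D$. Indeed, it is either the base matching or has at most $\nu-1$ edges, and $D\le W$ by \eqref{eq:small}.

(a) Let $X$ be the set of her ports matched abroad, and put $Y=\sum_{a\notin X}(W-\alpha_a)$, where the sum runs over the ports of $\theta$. We bound the weight of her internal edges in $M$ according to the partner of $h$:
\begin{center}
\begin{tabular}{ll}
$h$ is matched to $z$: & $Y+W+\nu W-D$,\\
$h$ is unmatched: & $Y+\nu W$,\\
$h$ is matched to $\bar a$ with $a\notin X$: & $Y+\alpha_a+\nu W$,\\
$h$ is matched to $\bar a$ with $a\in X$: & $Y+W+\nu W$.
\end{tabular}
\end{center}
The first bound equals $B(\theta)-\sum_{a\in X}(W-\alpha_a)$. By \eqref{eq:small}, the second and third are no larger. The fourth is larger by $D$, and it applies only if $\Pi\neq\emptyset$ and $(h,z)\notin M$. Adding the international weights and using \eqref{eq:price} proves (a).

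(b) Let $a$ be her port on $e_\pi$. Start from the base edges and replace $(a,\bar a)$ by $e_\pi$, at a net cost of $\kappa_p(\pi)$. Then exchange base and non-base edges along the path
\[
\bar a,\ h,z,\ x_i,y_i,\dots,x_1,y_1,\ s_{1-\lambda},t_{1-\lambda},\dots,s_j,t_j ,
\]
omitting the coarse edges if $i=0$. This replaces the hub edge and every base edge of the core by an edge of weight $W$, so it adds $D$.
\end{proof}

\paragraph{The instances}
Take $r$ disjoint blocks, each with its own price system, and no edges between blocks. Write $(\theta,\theta')$ for the induced instance in which player $1$ has type $\theta$ and player $2$ has type $\theta'$ in every block. For the output of $f$ on this instance, define
\begin{align*}
U_p(\theta,\theta')&=\text{the expected gain of player $p$, averaged over the blocks},\\
T(\theta,\theta')&=\text{the expected fraction of blocks in which neither hub edge is selected}.
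\end{align*}
Individual rationality gives $U_p\ge0$. Also put
\[
\sigma(\theta,\theta')=\big(\ell(\theta)+\ell(\theta')-K\big)\delta .
\]

\begin{claim}\label{cl:surplus}
If $\sigma(\theta,\theta')\ge0$, then $U_1(\theta,\theta')+U_2(\theta,\theta')\le\sigma(\theta,\theta')\,T(\theta,\theta')$.
\end{claim}
\begin{proof}
Add the two players' bounds from Claim~\ref{cl:gain}(a) in one block. If no international edge is selected, the total gain is at most $0$. Otherwise, the costs add up to at least $D_1+D_2+K\delta$. If some hub edge is selected, at most one player receives her term $D$, which is at most $D_p+K\delta$. The total gain is then again at most $0$. If neither hub edge is selected, the total gain is at most $\sigma(\theta,\theta')$.
\end{proof}

The next claim is the general form of Example~\ref{ex}. It holds whichever internal edges the mechanism imposes. Write $\theta\xrightarrow{g}\hat\theta$ in each of the following cases, whenever both types are defined:
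\begin{gather*}
F(i,j)\xrightarrow{\delta}F(i,j-1),\qquad F(i,j)\xrightarrow{\delta}F_\pi(i,j-1),\\
C(i+1)\xrightarrow{k\delta}C(i),\qquad C(i+1)\xrightarrow{k\delta}F(i-1,k),\qquad C(i)\xrightarrow{0}F(i-1,k).
\end{gather*}

\begin{claim}\label{cl:hide}
If $\theta\xrightarrow{g}\hat\theta$, then for every type $\theta'$ of player $2$,
\[
U_1(\theta,\theta')\ge U_1(\hat\theta,\theta')+g\,T(\hat\theta,\theta').
\]
The same holds with the roles of the players exchanged.
\end{claim}
\begin{proof}
Let the player have type $\theta$ and report $\hat\theta$ in every block, and let $M$ be the mechanism's output. The hidden vertices form base edges of total weight $B(\theta)-B(\hat\theta)$. By adding these edges to $M$, she obtains an expected average gain of $U_1(\hat\theta,\theta')$. By \eqref{eq:sp}, it suffices to show that she can obtain $g$ more in each block where her hub edge is not in $M$. In such a block, $M$ matches vertices of the core of $\hat\theta$ only with each other. The case $g=0$ needs no argument.

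Let $g=\delta$, so that $(s_j,t_j)$ is hidden. In the core of $\hat\theta$, the vertex $z$ and the $y$- and $t$-vertices form an independent set that contains more than half of the vertices. One of them, say $v$, is therefore unmatched, and it is adjacent to $s_j$. Using $(v,s_j)$ instead of $(s_j,t_j)$ adds $\delta$.

Let $g=k\delta$, so that $(b_i,c_i)$ and $(x_i,y_i)$ are hidden. The core of $\hat\theta$ has odd size, so it has an unmatched vertex $v$. Every vertex of this core is adjacent to $b_i$. Using $(v,b_i)$ and $(c_i,y_i)$ instead of $(b_i,c_i)$ and $(x_i,y_i)$ adds $k\delta$.
\end{proof}

\paragraph{Accumulation along chains}
Claim~\ref{cl:hide} turns a lower bound on $T$ into a lower bound on gains, and Claim~\ref{cl:surplus} does the reverse. Together they force $T$ to grow.

\begin{claim}\label{cl:grow}
Let $g>0$. Let $\theta_k\xrightarrow{g}\cdots\xrightarrow{g}\theta_1$ be types of player $1$, and let $\theta'_k\xrightarrow{g}\cdots\xrightarrow{g}\theta'_1$ be types of player $2$, with $\sigma(\theta_j,\theta'_{j'})=(j+j'-k)g$. If $T(\theta_j,\theta'_{j'})\ge\tau$ whenever $j+j'=k+2$, then
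\[
U_p(\theta_k,\theta'_k)\ge\frac{k(k+1)}{12}\,g\tau\quad(p=1,2),\qquad T(\theta_k,\theta'_k)\ge\frac{k+1}{6}\,\tau .
\]
\end{claim}
\begin{proof}
For $2\le d\le k$, let $\tau_d$ be the minimum of $T(\theta_j,\theta'_{j'})$ over $j+j'=k+d$, and let $S_d=\tau_2+\dots+\tau_d$. Take $j+j'=k+d$ with $d\ge3$, and note that $j,j'\ge d$. Apply Claim~\ref{cl:hide} $d-2$ times along the chain of player $p$. Since $U_p\ge0$, this gives
\begin{equation}\label{eq:acc}
U_p(\theta_j,\theta'_{j'})\ge gS_{d-1}\qquad(p=1,2).
\end{equation}
Claim~\ref{cl:surplus} now yields $d\tau_d\ge2S_{d-1}$, that is, $S_d\ge\frac{d+2}{d}S_{d-1}$. As $S_2\ge\tau$, induction gives $S_d\ge(d+1)(d+2)\tau/12$. The two bounds follow from \eqref{eq:acc} with $d=k$ and from $k\tau_k\ge2S_{k-1}$.
\end{proof}

A chain of nested pools has only $O(m)$ members, so one application of Claim~\ref{cl:grow} gives only a linear bound. We apply it first to the fine edges and then to the coarse edges.

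Let $P_\pi$ denote the pool in which a player has only her port on $e_\pi$ in each block. The instance $(P_\pi,P_\pi)$ consists of $r$ disjoint international edges. Let $\gamma$ be the minimum, over $\pi$, of the expected fraction of these edges that $f$ selects.

\begin{claim}\label{cl:final}
$\gamma\le576/(k+1)^2$.
\end{claim}
\begin{proof}
\emph{Step 1: from isolated edges to types.} Let $0\le i,i'\le k-1$ and $2\le j,j'\le k$ satisfy $i+i'=k-1$ and $j+j'=k+2$. Put $\pi=ik+j-2$, which lies in $\{0,\dots,K-2\}$. The type $\theta=F_\pi(i,j-1)$ of player $1$ has level $\pi+1$, and the type $\theta'=F(i',j')$ of player $2$ has level $K-\pi$. By \eqref{eq:price}, the quantity $D-\kappa_p(\pi)$ of Claim~\ref{cl:gain} equals $\delta/2$ for both.

In the instance $(\theta,P_\pi)$, player $1$ can report $P_\pi$. She then uses Claim~\ref{cl:gain}(b) in the blocks where $e_\pi$ is selected, and her base edges in the others. This gives her an expected average gain of at least $\gamma\delta/2$. When she is truthful, Claim~\ref{cl:gain}(a) bounds her gain by $\delta/2$ in a block where $e_\pi$ is selected, and by $0$ in any other block. Hence, on $(\theta,P_\pi)$, the mechanism selects $e_\pi$ in an expected fraction at least $\gamma$ of the blocks.

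In the instance $(\theta,\theta')$, player $2$ can likewise report $P_\pi$, so $U_2(\theta,\theta')\ge\gamma\delta/2$. Here $\sigma=\delta$, and Claim~\ref{cl:surplus} gives $T(\theta,\theta')\ge\gamma/2$. Since $F(i,j)\xrightarrow{\delta}\theta$, Claim~\ref{cl:hide} gives $U_1(F(i,j),\theta')\ge\gamma\delta/2$. In that instance $\sigma=2\delta$, so
\[
T\big(F(i,j),F(i',j')\big)\ge\gamma/4 .
\]

\emph{Step 2: the fine chains.} Fix $i+i'=k-1$. By Step~1, Claim~\ref{cl:grow} applies to $\theta_j=F(i,j)$ and $\theta'_{j'}=F(i',j')$, with $g=\delta$ and $\tau=\gamma/4$. With $\beta=\gamma(k+1)/48$, it gives
\begin{equation}\label{eq:fine}
U_1\big(F(i,k),F(i',k)\big)\ge k\delta\beta\qquad\text{whenever }i+i'=k-1 .
\end{equation}

\emph{Step 3: the coarse chains.} Now let $2\le i,i'\le k$ satisfy $i+i'=k+2$, so that $(i-1)+(i'-2)=k-1$. From $C(i)\xrightarrow{0}F(i-1,k)$ and \eqref{eq:fine}, we get
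\[
U_1\big(C(i),F(i'-2,k)\big)\ge k\delta\beta .
\]
This instance has $\sigma=k\delta$, so its value of $T$ is at least $\beta$. Next, $C(i')\xrightarrow{k\delta}F(i'-2,k)$ gives $U_2(C(i),C(i'))\ge k\delta\beta$. There $\sigma=2k\delta$, so $T(C(i),C(i'))\ge\beta/2$.

Claim~\ref{cl:grow} therefore applies to the chain $C(k),\dots,C(1)$ of each player, with $g=k\delta$ and $\tau=\beta/2$. We conclude that
\[
1\ \ge\ T\big(C(k),C(k)\big)\ \ge\ \frac{k+1}{6}\cdot\frac{\beta}{2}\ =\ \frac{(k+1)^2}{576}\,\gamma .\qedhere
\]
\end{proof}

It remains to choose the price systems.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every block, give player $1$ the ports $a_0,\dots,a_{k-1}$ and player $2$ the ports $a'_0,\dots,a'_{k-1}$. For $\pi=ik+j$ with $0\le i,j<k$, let $e_\pi=(a_i,a'_j)$. Set $D_1=D_2=\rho$ and
\[
\alpha_{a_i}=2(K-ik)\delta,\qquad \alpha_{a'_j}=(K+2j+1)\delta,\qquad
w^1_{e_\pi}=w^2_{e_\pi}=\rho-\big(2K-ik+j+\tfrac12\big)\delta .
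\]
Substitution verifies \eqref{eq:price}. The numbers $\alpha$ lie in $[0,2K\delta]$, and the international qualities lie in $[\rho-3K\delta,\rho]\subseteq[1,\rho]$.

In each block a player has $2k+2+2(\lambda+k)+4(k-1)<8k+2\lambda$ vertices. Assign identifiers to them once and for all. Every instance used above is then a symmetric member of $\mathcal I(m,\rho)$. By Claim~\ref{cl:final}, one of the instances $(P_\pi,P_\pi)$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Let the given instance consist of $r$ disjoint edges, say between players $1$ and $2$, and fix $k\ge3$. For each of its edges, with weights $w^1$ and $w^2$, build a block in which $e_0,\dots,e_{K-1}$ are disjoint copies of that edge. For $e_\pi=(a,a')$, set
\[
\alpha_a=(K-\pi)\delta,\qquad\alpha_{a'}=(\pi+1)\delta,\qquad D_p=W-w^p-\big(K+\tfrac12\big)\delta\ \ge0 .
\]
These values satisfy \eqref{eq:price}. Every instance $(P_\pi,P_\pi)$ is a renaming of the given one. By anonymity, the expected fraction of edges selected in the given instance equals $\gamma$, so it is at most $576/(k+1)^2$. Since $k$ is arbitrary, this fraction is zero.
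\end{proof}

\end{document}
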